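\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Rem}{Rem}
\DeclareMathOperator{\ave}{ave}

\begin{document}

\title{Efficient Covariate Adjustment in Randomized Survival Trials with a Sharp Finite-Sample Guarantee against Kaplan--Meier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study covariate adjustment for the difference between two survival curves in a randomized trial with random right-censoring. Existing guarantees that adjustment does not lose precision are asymptotic. We construct an estimator that has exactly the expectation of the Kaplan--Meier difference and at most $1+\varepsilon_n$ times its variance, simultaneously for all weighted integrals of the curve. This holds at every sample size $n$, in every covariate dimension, for every learning algorithm, and without a positivity assumption. Under positivity, and with a learner that is consistent at any rate, the estimator also converges weakly to the Gaussian process with the semiparametric efficient covariance. The tolerance can be any sequence with $n\varepsilon_n\to\infty$, and we show that this condition is necessary for efficiency. For mean squared error, it is necessary for all estimators, biased or not.
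\end{abstract}

\section{Introduction}

Randomized trials with a time-to-event outcome are usually summarized by two Kaplan--Meier curves. These curves ignore baseline covariates, which are often numerous and prognostic. Covariates can correct chance imbalance between the arms, and they can recover some of the information lost to censoring. Since the adjustment is chosen before the data are seen, one would like to know that it cannot do much worse than no adjustment.

\citet{dai2018} extended the high dimensional adjustment of \citet{wager2016} to censored outcomes. Their main result, Theorem 4, assumes that censoring does not depend on treatment or covariates, that positivity holds at every covariate value, and that the learner is risk consistent and jackknife compatible. It states that, for every non-negative weight function, the weighted integral of their adjusted curve has no larger asymptotic variance than that of a crude inverse probability of censoring weighted (IPCW) curve. The crude IPCW curve is a weaker benchmark than Kaplan--Meier, and the adjusted curves are not efficient in general.

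Stronger asymptotic results are available. The efficient influence function comes from the theory of \citet{robins1992}, and \citet{murray1996} improved on Kaplan--Meier by stratification. \citet{diaz2019} gave a targeted estimator that is asymptotically at least as precise as Kaplan--Meier even if its outcome model is wrong. \citet{westling2024} obtained efficient curves with machine learning, and \citet{kim2026} treated stratified trials. For low dimensional covariates, \citet{lou2026} reweight the Kaplan--Meier curve once and obtain asymptotic gains for its functionals. In a related semi-supervised problem, \citet{farina2026} add a mean-zero term to Kaplan--Meier and guarantee that the time-integrated asymptotic variance does not increase, whatever the predictor.

These results do not bound the loss at a given sample size. Finite-sample effects can matter, as \citet{zhu2026} document for adjusted log-rank tests. For a single uncensored mean, \citet{miratrix2013} and \citet{mani2025} quantify the finite-sample loss of particular adjustments. To our knowledge, no finite-sample variance comparison with Kaplan--Meier is known for an efficient estimator of a censored curve, nor is it known how small the loss can be. This paper provides both.
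\begin{itemize}
\item We construct an adjusted curve that is efficient as a process, without rate or stability conditions on the learner (Theorem \ref{thm:eff}).
\item We prove a finite-sample version of the variance ordering of \citet{dai2018}, up to a tolerance chosen by the user. The benchmark is Kaplan--Meier, all signed weights are covered, and nothing is assumed about positivity or the learner (Theorem \ref{thm:finite}).
\item We show that a tolerance $\varepsilon_n$ is compatible with efficiency if and only if $n\varepsilon_n\to\infty$ (Theorem \ref{thm:sharp}).
\end{itemize}

Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

\section{Method}

\subsection{Notations}

Subject $i$ has covariates $X_i\in\mathbb{R}^p$, treatment $Z_i\in\{0,1\}$, potential event times $T_i^0,T_i^1>0$ and censoring time $C_i>0$. Put $T_i=T_i^{Z_i}$. We observe $O_i=(X_i,Z_i,Y_i,\Delta_i)$ for $i\le n$, where $Y_i=T_i\wedge C_i$ and $\Delta_i=\ind(T_i\le C_i)$. Ties are allowed. Fix a horizon $t_0$ and call a subject with $Y>t_0$ a \emph{survivor}. Let $\alpha=\PP(Z=1)$ and
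\begin{gather*}
S_z(t)=\PP(T^z>t),\qquad \mu^{(z)}(t,x)=\PP(T^z>t\mid X=x),\\
G_z(u)=\PP(Z=z,\,C>u),\qquad g_z(u;t)=S_z(t\vee u)/S_z(u).
\end{gather*}
Note that $G_z$ includes the probability of the arm. The target is $\tau(t)=S_1(t)-S_0(t)$ on $[0,t_0]$.

Let $K(t)$ be the difference between the two Kaplan--Meier curves. We use $0/0=0$, so a curve stays constant once its risk set is empty. A \emph{weight} $w$ is a finite signed measure on $[0,t_0]$. For any function $F$ of $t$ we write $F(w)=\int F(t)\,w(dt)$. Survival probabilities, interval probabilities and restricted means are all of this form.

Let $\Lambda_z$ and $\Lambda^C_z$ be the cumulative hazards of $T$ and $C$ given $Z=z$. The indicator of being at risk of censoring, $B_{zi}(u)=\ind(Z_i=z,\,T_i>u,\,C_i\ge u)$, is observable. Define $N^C_{zi}(u)=\ind(Z_i=z,\,Y_i\le u,\,\Delta_i=0)$ and
\[
M_{zi}(s)=\ind(Z_i=z)\Big\{\Delta_i\ind(Y_i\le s)-\int_0^s\ind(Y_i\ge u)\,d\Lambda_z(u)\Big\},\qquad
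dM^C_{zi}=dN^C_{zi}-B_{zi}\,d\Lambda_z^C .
\]
Integrals against these processes and hazards are over $(0,t_0]$ unless limits are shown.

\subsection{Estimation}

When both arms have survivors with positive probability, the influence function of $K(t)$ is
\[
\phi_i(t)=-\sum_z(2z-1)S_z(t)\int_0^t\frac{dM_{zi}(s)}{S_z(s)G_z(s-)},
\]
and the efficient influence function \citep{robins1992,vdl2003} is
\begin{equation}\label{eq:eif}
\phi_i^*(t)=\phi_i(t)-(Z_i-\alpha)q(X_i;t)+\sum_z(2z-1)\int\beta_z(u,X_i;t)\,dM^C_{zi}(u).
\end{equation}
Here $q(x;t)=\beta_0(0,x;t)+\beta_1(0,x;t)$ and
\begin{equation}\label{eq:beta}
\begin{aligned}
\beta_z(u,x;t)&=\frac1{G_z(u)}\left\{\frac{\mu^{(z)}(t\vee u,x)}{\mu^{(z)}(u,x)}-g_z(u;t)\right\}\\
&=\E\big[W\{\ind(Y>t)-g_z(u;t)\}\mid Z=z,\,Y>u,\,X=x\big],
\end{aligned}
\end{equation}
with the IPCW factor $W=\Delta\ind(Y\le t_0)/G_Z(Y-)+\ind(Y>t_0)/G_Z(t_0)$.

We use the learner only to group subjects into cells. We then estimate \eqref{eq:beta} by cell averages, and drop a cell once it has too few subjects at risk. There are two tuning parameters, an integer $r\ge1$ and a fraction $\gamma\in(0,1/2)$. For $n\ge5$, split the indices into fixed folds $I_1,\dots,I_5$ whose sizes differ by at most one. Fold labels are read modulo 5. For each $k$, carry out three steps.

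\paragraph{Step 1: the pilot fold $I_{k+2}$.}
From this fold, by any measurable rule, construct a map $A$ from $\mathbb{R}^p$ to a finite set. Its level sets are the cells. From the same fold compute $\hat g_z(u;t)=\prod_{u<s\le t}\{1-d\hat\Lambda_z(s)\}$, where $\hat\Lambda_z$ is the Nelson--Aalen estimator. Let $\hat G_z$ be the fraction of the fold in arm $z$ times the Kaplan--Meier curve for censoring in that arm, with risk indicators $B_{zi}$. Let $\hat W$ be $W$ with $\hat G$ in place of $G$.

Call the pilot fold \emph{adequate} if each of its arms has at least $\gamma|I_{k+2}|+2$ survivors. In that case $\hat W\le1/\gamma$, because $\hat G_z(t_0)\hat g_z(0;t_0)$ is the fraction of the fold that are survivors in arm $z$.

\paragraph{Step 2: the coefficient fold $I_{k+1}$.}
Let $\mathcal{J}=\{j\in I_{k+1}:Z_j=z,\,Y_j>u,\,A(X_j)=A(x)\}$. Set $\lambda_z(u,x)=1$ if the pilot fold is adequate and $|\mathcal{J}|\ge r$, and then put
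\[
\hat\beta_z(u,x;t)=\frac1{|\mathcal{J}|}\sum_{j\in\mathcal{J}}\hat W_j\{\ind(Y_j>t)-\hat g_z(u;t)\}.
\]
Otherwise set $\lambda_z(u,x)=0$ and $\hat\beta_z(u,x;t)=0$. Let
\[
\hat q(x;t)=\lambda_0(0,x)\lambda_1(0,x)\{\hat\beta_0(0,x;t)+\hat\beta_1(0,x;t)\}.
\]

\paragraph{Step 3: the evaluation fold $I_k$.}
Let $\bar Z$ be the mean of $Z_i$ over $I_k$. Let $\bar\beta_z(u;t)$ be the mean of $\hat\beta_z(u,X_i;t)$ over those $i\in I_k$ with $B_{zi}(u)=1$. Put
\begin{equation}\label{eq:D}
D_k(t)=\frac1n\sum_{i\in I_k}\Big[(Z_i-\bar Z)\hat q(X_i;t)-\sum_z(2z-1)\int\{\hat\beta_z(u,X_i;t)-\bar\beta_z(u;t)\}\,dN^C_{zi}(u)\Big].
\end{equation}

The proposed estimator is
\[
\hat\tau(t)=K(t)-\sum_{k=1}^5D_k(t),
\]
where $K$ uses the whole sample. The two terms in \eqref{eq:D} have the form of the augmentations of \citet{lu2008}. Using separate folds for separate nuisance quantities follows \citet{newey2018}. The cyclic arrangement, which makes the $D_k$ uncorrelated, adapts the splitting scheme for control variates of \citet{avramidis1993}.

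\section{Main results}

\subsection{Regularity Conditions}

\begin{condition}[Randomization and random censoring]\label{c:model}
The subjects are independent and identically distributed, $0<\alpha<1$, $Z$ is independent of $(X,T^0,T^1)$, and $C$ is independent of $(T,X)$ given $Z$.
\end{condition}

Let $\cP$ be the set of laws that satisfy Condition \ref{c:model}. It contains the laws allowed in Theorem 4 of \citet{dai2018}, and censoring may differ between the arms. Our finite-sample theorem needs no other condition. For the asymptotic results, put
\[
\delta(P)=\min_z\PP(Z=z,\,Y>t_0),\qquad \cP_\delta=\{P\in\cP:\delta(P)\ge\delta\}.
\]

\begin{condition}[Informative cells]\label{c:cells}
The map $A$ takes at most $J_n$ values, $r=r_n\to\infty$, $J_nr_n/n\to0$, and
\[
e_n:=\max_{z,k}\sup_{t\le t_0}\E\big|\mu^{(z)}(t,X)-\mu_A^{(z)}(t,X)\big|\to0 .
\]
Here $X$ is independent of the data, and $\mu^{(z)}_A(t,x)$ is the population mean of $\mu^{(z)}(t,X)$ over the cell that contains $x$.
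\end{condition}

Any consistent learner yields such cells. For a fixed law no learner is needed.

\begin{proposition}\label{prop:cells}
Let $r_n\to\infty$ and $r_n/n\to0$. Condition \ref{c:cells} holds in each of the following cases.

(a) The laws $P_n$ lie in $\cP_\delta$, with $\delta>0$. We hold out $\ell$ pilot subjects, with observed times $Y_1,\dots,Y_\ell$, and train $\hat\mu^{(z)}\in[0,1]$ on the other pilot subjects. The learner satisfies $\max_z\sup_t\E|\hat\mu^{(z)}(t,X)-\mu^{(z)}(t,X)|\to0$. We take
\[
A(x)=\big(\lfloor\ell\hat\mu^{(z)}(Y_j\wedge t_0,x)\rfloor\big)_{z\in\{0,1\},\,j\le\ell},\qquad \ell\to\infty,\qquad(\ell+1)^{2\ell}r_n/n\to0 .
\]

(b) The law is fixed. The cells run through nested finite partitions that generate the Borel sets of $\mathbb{R}^p$, slowly enough that $J_nr_n/n\to0$.
\end{proposition}

\subsection{Asymptotics}

We call an estimator $\tilde\tau$ \emph{efficient at $P$} if $\tilde\tau(w)-\tau(w)=n^{-1}\sum_i\phi_i^*(w)+o_p(n^{-1/2})$ for every weight $w$.

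\begin{theorem}\label{thm:eff}
Fix $\delta>0$ and $\gamma\le\delta/2$. Let $P_n\in\cP_\delta$, with arbitrary dimensions $p=p_n$, and assume Condition \ref{c:cells}. Put $\xi(t)=\hat\tau(t)-\tau(t)-n^{-1}\sum_i\phi_i^*(t)$. Then
\[
\sup_{t\le t_0}|\xi(t)|=o_p(n^{-1/2}),\qquad
\sup_{t\le t_0}n\,\E\xi(t)^2\le c\Big(\sqrt{e_n}+\frac1{r_n}+\frac{J_nr_n}n\Big),
\]
where $c$ depends only on $\delta$ and $\gamma$. For a fixed law, $\sqrt n(\hat\tau-\tau)$ converges weakly in $\ell^\infty[0,t_0]$ to the centered Gaussian process with covariance $\Sigma^*(s,t)=\E\phi^*(s)\phi^*(t)$.
\end{theorem}

For a fixed law, $\Sigma^*(s,t)$ can be estimated from $b$ disjoint batches of size $\lfloor n/b\rfloor$, where $b\to\infty$ and $n/b\to\infty$. The batch size times the sample covariance of the batch estimates is consistent, by the second bound and the boundedness of $\phi^*$.

The gain over the estimator $\hat\tau_3$ recommended by \citet{dai2018} can be large. Suppose the arms are identical, $T$ has no mass in $[s,t]$, and $C$ exceeds $t_0$ with probability $\pi$ and otherwise equals $s$. Write $\mu=\mu^{(z)}(t,X)$. Even with the true $\mu$, the asymptotic variance of their $\hat\tau_3(t)$ is
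\[
\frac{\E\{\mu(1-\mu)\}+(\pi^{-1}-1)\E\{\mu(1-\mu)^2\}}{\alpha(1-\alpha)} .
\]
The first term gives $\Sigma^*(t,t)$. The second is unbounded as $\pi\to0$, whereas the variance of $K(t)$ does not depend on $\pi$.

\subsection{Finite-sample comparison}

\begin{theorem}\label{thm:finite}
For each $\gamma$ there is a constant $\kappa_\gamma$, depending on $\gamma$ only, with the following property. For every $n\ge5$, every $r$ and $p$, every rule for constructing $A$, every $P\in\cP$ and every weight $w$,
\[
\E\hat\tau(w)=\E K(w),\qquad \Var\hat\tau(w)\le\Big(1+\frac{\kappa_\gamma}{r}\Big)\Var K(w).
\]
\end{theorem}

The factor depends only on quantities that the user chooses. Since the expectations agree, the same inequality holds for mean squared errors. It holds for rare events and short intervals, where $\Var K(w)$ is arbitrarily small. Taking $w$ with finite support gives the same ordering between the covariance matrices of the two curves at any finite set of times.

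Theorem \ref{thm:eff} allows any $r\to\infty$ with $r=o(n)$, so the loss can be brought arbitrarily close to order $1/n$. The next theorem shows that no efficient estimator reaches that order. Given $\varepsilon_n\ge0$, consider two guarantees for a sequence of curve estimators $\tilde\tau$.
\begin{itemize}
\item[(M)] For all $n$, all $P\in\cP$ and all weights $w$,
\[
\E\{\tilde\tau(w)-\tau(w)\}^2\le(1+\varepsilon_n)\,\E\{K(w)-\tau(w)\}^2 .
\]
\item[(V)] For every $w$ with a bounded non-negative density, $\Var\tilde\tau(w)\le(1+\varepsilon_n)\Var K(w)$ for all $n$ and all $P\in\cP$, and $\sup_P|\E\tilde\tau(w)-\E K(w)|=o(1/n)$.
\end{itemize}
Guarantee (V) uses variances and non-negative weights, as in \citet{dai2018}. It needs some restriction on bias, because shrinking any estimator lowers its variance. Guarantee (M) has no such restriction.

\begin{theorem}\label{thm:sharp}
Fix $p\ge1$. The following are equivalent.
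\begin{itemize}
\item[(i)] $n\varepsilon_n\to\infty$.
\item[(ii)] Some estimator satisfies (M) and is efficient at every $P\in\cP$ with $\delta(P)>0$.
\item[(iii)] Some estimator satisfies (V) and is efficient at every $P\in\cP$ with $\delta(P)>0$.
\end{itemize}
Under (i), a single estimator satisfies both (ii) and (iii).
\end{theorem}

The lower bounds are quantitative. They use uncensored laws with $\alpha=1/2$ in which the rarest covariate value has probability $1/d$. For large $d$, efficiency at these laws forces $\liminf n\varepsilon_n\ge cd$ with an absolute constant $c>0$. Our estimator remains efficient at these laws with $r=\lfloor n/(50d)\rfloor$. The price of efficiency there is therefore of exact order $d/n$, and the order $1/r$ in Theorem \ref{thm:finite} cannot be improved.

\section{Discussion}

Full first-order efficiency is compatible with a distribution-free bound on the loss relative to Kaplan--Meier. The bound covers all linear summaries of the curve at once, and the attainable tolerances are exactly those of larger order than $1/n$.

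The results are sharp in order only. Our proof gives a very large $\kappa_\gamma$, and we report no numerical study. The coefficients are estimated on a fifth of the data, so other constructions may be preferable in small trials. The curve $\hat\tau$ is not constrained to be a difference of two survival functions.

We assume simple randomization, and that censoring is independent of the covariates within each arm. Theorem 3 of \citet{dai2018} and \citet{westling2024} allow covariate-dependent censoring, under which Kaplan--Meier is generally inconsistent and is no longer a suitable benchmark. \citet{lou2026} and \citet{farina2026} need only marginal independence of the event and censoring times, but they do not use covariates to recover the information lost to censoring.

\appendix
\section{Additional proofs}

If $r>n$ then $\hat\tau=K$, so we assume $r\le n$. We write $\lesssim$ for inequality up to a constant that depends only on $\delta$ and $\gamma$. On $\cP_\delta$ we have $S_z,G_z\ge\delta$ and $\Lambda_z,\Lambda_z^C\le\log(1/\delta)$ throughout $[0,t_0]$. For a weight $w$ put
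\[
f(s)=\int\ind(s>t)\,w(dt),\qquad v=\sum_z\Var\{f(T)\mid Z=z\}.
\]
The function $f$ equals a constant $f(\infty)$ on $(t_0,\infty)$.

Let $P_{zu}$ denote integration against the law of $(X,T)$ given $Z=z$ and $T>u$, with all fitted quantities held fixed. By Condition \ref{c:model}, further conditioning on $C>u$ or $C\ge u$ does not change this law. The $X$-marginal of $P_{z0}$ is the law $P_X$ of $X$. Note that $P_{zu}\beta_z=0$. Let $\beta_z^A$ be the $P_{zu}$-conditional mean of $\beta_z$ given $A(X)$, and let $q^A$ be $\beta_0^A+\beta_1^A$ at $u=0$. We write $\E_k$ for expectation given everything except fold $I_k$, and $L=n^{-1}\sum_i\phi_i$.

\subsection*{Preliminary lemmas}

In Lemmas \ref{lem:km}--\ref{lem:mom} we assume $P\in\cP_\delta$. It is essential that their bounds scale with $v$ rather than with the size of $w$.

For a sample of size $n$, let $\eta$ be the largest difference between the empirical and true probabilities of the events $\{Z=z,\,Y\in H,\,\Delta=j\}$, over $z$, $j$ and intervals $H$. By the Dvoretzky--Kiefer--Wolfowitz inequality, $\sqrt n\,\eta$ has uniformly sub-Gaussian tails.

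\begin{lemma}\label{lem:km}
For estimators computed from a sample of size $n$, the following hold.

(a) $\sup_{u,t}|\hat g_z-g_z|+\sup_u|\hat G_z-G_z|\lesssim\eta$, and $\E\{\hat g_z(u;w)-g_z(u;w)\}^2\lesssim v/n$ for each $u$.

(b) The remainder $\Rem=K-\tau-L$ satisfies $\E\Rem(w)^2\lesssim v/n^2$ and $\E\sup_t\Rem(t)^2\lesssim n^{-2}$.

(c) We have $\Var\phi_i(w)\ge v$ and
\[
\phi_i(w)=\sum_z(2z-1)\Big[\ind(Z_i=z)\frac{f(T_i)-g_z(0;w)}{G_z(0)}-\int\frac{f(T_i)-g_z(u;w)}{G_z(u)}\,dM^C_{zi}(u)\Big].
\]
\end{lemma}

\begin{proof}
Fix an arm and drop the index $z$. Put
\[
h(s)=\int_{[s,t_0]}\frac{S(t)}{S(s)}\,w(dt),\qquad R(s)=\sum_i\ind(Z_i=z,\,Y_i\ge s),\qquad M=\sum_iM_{zi}.
\]
Duhamel's equation \citep{gill1990}, integrated against $w$, gives
\begin{equation}\label{eq:duh}
\hat g(u;w)-g(u;w)=-\int_{(u,t_0]}h(s)\,\hat g(u;s-)\Big\{\frac{\ind(R>0)}{R}\,dM-\ind(R=0)\,d\Lambda\Big\}(s).
\end{equation}
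For one uncensored subject, with $M^T(s)=\ind(T\le s)-\int_0^s\ind(T\ge u)\,d\Lambda(u)$, it gives
\begin{equation}\label{eq:full}
\ind(T>u)\{f(T)-g(u;w)\}=-\int_{(u,t_0]}h\,dM^T .
\end{equation}
Taking $u=0$ shows that $\Var\{f(T)\mid Z=z\}=\int h^2S\,d\Lambda$. Hence $\int h^2d\Lambda\le v/\delta$.

(a) If $\eta$ is below a small constant, all risk sets on $[0,t_0]$ contain at least $n\delta/2$ subjects. Integration by parts then bounds the uniform error of both Nelson--Aalen estimators by a multiple of $\eta$. A second integration by parts, in Duhamel's equation, does the same for the product integrals. For larger $\eta$ the first claim is trivial.

The predictable variation of $M$ is at most $\int R\,d\Lambda$, and $\E\{\ind(R>0)/R\}\lesssim1/n$. So the martingale term in \eqref{eq:duh} has second moment $\lesssim v/n$. By Cauchy--Schwarz, the other term has second moment at most $(1-\delta)^n\Lambda(t_0)\int h^2d\Lambda\lesssim v/n^2$.

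(b) Take $u=0$ in \eqref{eq:duh}. Apart from the term just bounded, the remainder for this arm is $-\int hH\,dM$, where
\[
H(s)=\frac{\hat g(0;s-)\ind\{R(s)>0\}}{R(s)}-\frac{S(s-)}{\E R(s)} .
\]
By (a), $RH^2\lesssim\eta^2/n$ when $\eta\le\delta/4$, and $RH^2\lesssim1$ always. Thus $\E(RH^2)\lesssim n^{-2}$, which proves the first claim. For a point mass at $t$ the same term equals $-S(t)\int_0^t(H/S)\,dM$. Doob's inequality proves the second claim.

(c) This is the representation of \citet{robins1992}. On $\{Z=z,\,T\ge s\}$ we have
\[
\frac{\ind(C\ge s)}{G(s-)}=\frac1{G(0)}-\int_{(0,s)}\frac{dM^C(u)}{G(u)} .
\]
Insert this in $-\int h(s)\ind(C\ge s)G(s-)^{-1}dM^T(s)$, exchange the integrals and use \eqref{eq:full}. The integrals against $M^C_{zi}$ have mean zero given $(Z_i,T_i)$. So $\Var\phi_i(w)\ge\sum_z\Var\{f(T)\mid Z=z\}/G_z(0)\ge v$.
\end{proof}

\begin{lemma}\label{lem:coef}
For each $z$ and $u\in[0,t_0]$,
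\[
\E P_{zu}\big[\lambda_z\{\hat\beta_z(w)-\beta_z^A(w)\}^2\big]\lesssim\frac vr,\qquad
\E P_{zu}\big[\lambda_z\sup_t\{\hat\beta_z(t)-\beta_z^A(t)\}^2\big]\lesssim\frac1r .
\]
\end{lemma}

\begin{proof}
Condition on an adequate pilot fold, fix a cell, and condition on its index set $\mathcal{J}$, with $|\mathcal{J}|\ge r$. The observations in $\mathcal{J}$ are then independent and identically distributed. Write $g=g_z(u;w)$, $\hat g=\hat g_z(u;w)$, and $\ave$ for the mean over $\mathcal{J}$. Then
\[
\hat\beta_z-\beta_z^A=\big[\ave W_j\{f(Y_j)-g\}-\beta_z^A\big]+\ave(\hat W_j-W_j)\{f(Y_j)-g\}-(\hat g-g)\ave\hat W_j .
\]
The first term has mean zero by \eqref{eq:beta}. Either $W_j=\hat W_j=0$, or $f(Y_j)=f(T_j)$. Both factors are bounded, and $|\hat W_j-W_j|\lesssim\eta$, where $\eta$ refers to the pilot fold.

Let $\sigma^2$ be the $P_{zu}$-conditional mean of $\{f(T)-g\}^2$ in the cell. The three terms have conditional second moments $\lesssim\sigma^2/r$, $\lesssim\eta^2\sigma^2$ and $\lesssim(\hat g-g)^2$. Whatever the cells are, the $P_{zu}$-average of $\sigma^2$ is $\Var\{f(T)\mid Z=z,\,T>u\}\le v/\delta$. Lemma \ref{lem:km}(a) and $r\le n$ give the first claim.

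For the second claim, the functions $W\ind(Y>t)$ and $W$ form a bounded VC-subgraph class. The supremum over $t$ of the first term therefore has second moment $\lesssim1/r$ \citep[Theorem 2.14.1]{vdvw1996}. The other two terms are uniformly $\lesssim\eta$.
\end{proof}

\begin{lemma}\label{lem:mom}
Fix a weight, omit it from the notation, and let $m=|I_k|$. Then $\E_kD_k=0$ and $\E D_kD_l=0$ for $k\ne l$. These two facts hold for every $P\in\cP$. Moreover, there are non-negative measures $\nu_z$ of mass $\lesssim m$ such that
\begin{align*}
n^2\,\E_kD_k^2&=(m-1)\alpha(1-\alpha)\Var_{P_X}(\hat q)+\sum_z\int\Var_{P_{zu}}(\hat\beta_z)\,d\nu_z(u),\\
n^2\,\E_k(LD_k)&=(m-1)\alpha(1-\alpha)P_X(q^A\hat q)+\sum_z\int P_{zu}(\beta_z^A\hat\beta_z)\,d\nu_z(u).
\end{align*}
\end{lemma}

\begin{proof}
Use the filtration that reveals the other folds and all $(X_i,Z_i,T_i)$ at time zero, and then reveals the censorings in $I_k$ as they occur. The $M^C_{zi}$, $i\in I_k$, are orthogonal martingales with predictable variation $\int B_{zi}(1-\Lambda^C_z\{u\})\,d\Lambda^C_z$, where $\Lambda^C_z\{u\}$ is the atom at $u$.

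Since $\sum_{i\in I_k}B_{zi}(u)\{\hat\beta_z(u,X_i)-\bar\beta_z(u)\}=0$, we may replace $N^C_{zi}$ by $M^C_{zi}$ in \eqref{eq:D}. The censoring part of $D_k$ is thus a martingale integral. The baseline part has mean zero because the $Z_i$ are independent of the $X_i$ and $\sum(Z_i-\bar Z)=0$. So $\E_kD_k=0$. Of two distinct labels modulo 5, one, say $k$, is not among the two successors of the other, $l$. Then $D_l$ does not involve $I_k$, and $\E D_kD_l=0$.

By Lemma \ref{lem:km}(c), each $\phi_i$ is also a time-zero variable plus a martingale integral. Products of a time-zero part and a martingale part have mean zero, so we treat the two parts separately.

In the baseline part we may center $\hat q$ under $P_X$. Its second moment follows from $\E\sum(Z_i-\bar Z)^2=(m-1)\alpha(1-\alpha)$. In the product with $\sum_i\phi_i$, only terms with equal indices contribute. We have
\[
\E(\phi_i\mid X_i,Z_i)=(2Z_i-1)\beta_{Z_i}(0,X_i),\qquad \E(Z_i-\bar Z\mid Z_i)=(1-1/m)(Z_i-\alpha).
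\]
These terms therefore sum to $(m-1)\alpha(1-\alpha)\Cov_{P_X}(q,\hat q)$.

For the martingale parts, condition on the set of $i\in I_k$ with $B_{zi}(u)=1$, and let $B_z(u)$ be its size. On this set the $(X_i,T_i)$ are independent with law $P_{zu}$. The sums over it of $(\hat\beta_z-\bar\beta_z)^2$ and of $(\hat\beta_z-\bar\beta_z)\{f(T_i)-g_z\}/G_z$ have means $\{B_z(u)-1\}_+$ times $\Var_{P_{zu}}(\hat\beta_z)$ and $\Cov_{P_{zu}}(\beta_z,\hat\beta_z)$, respectively. So we take
\[
d\nu_z(u)=\E\{B_z(u)-1\}_+\,(1-\Lambda^C_z\{u\})\,d\Lambda_z^C(u).
\]
Finally, $q$ and $\beta_z$ are centered, while $\hat q$ and $\hat\beta_z$ are constant on cells. The covariances therefore equal the inner products in the statement.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:eff}:}

Put $\zeta=\sqrt{e_n}+1/r+J_nr/n$.

\paragraph{Step 1: the coefficients.} We claim that, uniformly in $u$,
\begin{equation}\label{eq:cons}
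\E\sup_tP_{zu}(\hat\beta_z-\beta_z)^2\lesssim\zeta,\qquad \E\sup_tP_X(\hat q-q)^2\lesssim\zeta .
\end{equation}
Let $\omega(t)=P_X|\mu^{(z)}(t,\cdot)-\mu^{(z)}_A(t,\cdot)|$. Under $P_{zu}$, $X$ has density $\mu^{(z)}(u,\cdot)/S_z(u)$ with respect to $P_X$. So $\beta_z^A$ is given by the first line of \eqref{eq:beta} with $\mu_A^{(z)}$ in place of $\mu^{(z)}$. As both functions are bounded,
\[
P_{zu}(\beta_z-\beta_z^A)^2\lesssim P_{zu}|\beta_z-\beta_z^A|\lesssim\omega(t)+\omega(u).
\]
Also $|\omega(t)-\omega(s)|\le2|S_z(t)-S_z(s)|$. Choose at most $N$ deterministic times whose $S_z$-values approximate all others within $1/N$. This gives $\E\sup_t\omega(t)\le Ne_n+2/N$, and hence $\E\sup_t\omega(t)\lesssim\sqrt{e_n}$.

Lemma \ref{lem:coef} controls $\hat\beta_z-\beta^A_z$ where $\lambda_z=1$. It remains to bound $\E P_{zu}(1-\lambda_z)$. Since $\gamma\le\delta/2$, the pilot fold is inadequate with probability $\lesssim1/n$. Add an independent subject to $I_{k+1}$. At most $J_nr$ members of the enlarged fold have $Z=z$, $Y>u$ and fewer than $r$ other such members in their cell. By exchangeability,
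\begin{equation}\label{eq:off}
\E P_{zu}(1-\lambda_z)\lesssim J_nr/n .
\end{equation}
This proves the first half of \eqref{eq:cons}. The same three bounds at $u=0$, for both arms, prove the second.

\paragraph{Step 2: decomposition.} Let $D_k^*=n^{-1}\sum_{i\in I_k}(\phi_i-\phi_i^*)$, so that $\xi=\Rem-\sum_k(D_k-D_k^*)$. Lemma \ref{lem:km}(b) handles $\Rem$. From \eqref{eq:eif} and the martingale form of \eqref{eq:D},
\begin{equation}\label{eq:dec}
n(D_k-D_k^*)=\sum_{i\in I_k}\psi_i-(\bar Z-\alpha)\sum_{i\in I_k}\{\hat q(X_i)-P_X\hat q\}+\sum_z(2z-1)Q_z,
\end{equation}
where
\begin{align*}
\psi_i&=(Z_i-\alpha)(\hat q-P_X\hat q-q)(X_i)-\sum_z(2z-1)\int(\hat\beta_z-P_{zu}\hat\beta_z-\beta_z)(u,X_i)\,dM^C_{zi}(u),\\
Q_z&=\sum_{i\in I_k}\int\{\bar\beta_z(u)-P_{zu}\hat\beta_z\}\,dM^C_{zi}(u).
\end{align*}
Under $\E_k$ the $\psi_i$ are independent, identically distributed and centered. By \eqref{eq:cons}, $\E\sup_t\E_k\psi_i(t)^2\lesssim\zeta$. The middle term of \eqref{eq:dec} has second moment $\lesssim1$ by independence. Also $\E_kQ_z(t)^2\le\int\Var_{P_{zu}}(\hat\beta_z)\,d\Lambda_z^C\lesssim1$. These bounds prove the second assertion of the theorem.

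\paragraph{Step 3: uniformity of the first two terms.} Each of $\hat\beta_z$, $\beta_z$, $\hat q$ and $q$ is a difference of two uniformly bounded functions that are monotone in $t$. Hence so is $\psi_i$. A bounded family that is monotone in $t$ is covered by $\lesssim x^{-2}$ brackets of $L_2$-size $x\le1$. The bracketing integrals of our classes are therefore bounded by one deterministic function $\mathcal{I}(x)$, which tends to zero as $x\to0$.

By Lemma 19.36 of \citet{vdv1998}, for a uniformly bounded class with $L_2$ norms below $x$, the expected supremum of the empirical process of $m$ observations is $\lesssim\mathcal{I}(x)+\mathcal{I}(x)^2/(x^2\sqrt m)$. Apply this under $\E_k$, let $n\to\infty$, and then let $x\to0$. This gives $\sup_t|\sum_i\psi_i(t)|=o_p(\sqrt n)$. With $x$ constant, the same bound shows that the middle term of \eqref{eq:dec} is uniformly $O_p(1)$.

\paragraph{Step 4: uniformity of $Q_z$.} Work under $\E_k$ and let $m=|I_k|$. The function $t\mapsto\hat\beta_z(u,x;t)$ is right-continuous, and its total variation measure $V(u,x;\cdot)$ has mass $\lesssim1$. Choose a grid of $O(n^{3/4})$ points, including $0$ and $t_0$, such that every open interval $H$ between neighboring points satisfies $\int P_XV(u,\cdot\,;H)\,d\Lambda_z^C(u)\lesssim n^{-3/4}$. By Step 2, the maximum of $|Q_z|$ over the grid is $O_p(n^{3/8})$.

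Put $b_H(u)=m^{-1}\sum_{i\in I_k}V(u,X_i;H)+P_XV(u,\cdot\,;H)$, which is $\lesssim1$. With probability tending to one, arm $z$ of $I_k$ has at least $\delta m/2$ survivors. On that event, $Q_z$ differs on $H$ from its value at the left endpoint by at most a constant times
\[
m\int b_H\,d\Lambda_z^C+\sum_{i\in I_k}\ind(Z_i=z,\,C_i\le t_0)\,b_H(C_i).
\]
The first term is a sum of independent bounded non-negative variables with total mean $\lesssim n^{1/4}$. Given all $(X_i,Z_i)$, the second is also a sum of independent bounded non-negative variables, and its mean is at most the first term. By two applications of Chernoff's bound, both terms are $\lesssim n^{1/4}$ outside an event of probability $2\exp(-n^{1/4})$. A union bound over $H$ gives $\sup_t|Q_z(t)|=O_p(n^{3/8})$. This proves the first assertion.

Finally, Lemma \ref{lem:km}(c) and \eqref{eq:eif} show that $\phi^*_i$ is also a difference of bounded functions that are monotone in $t$. The class is therefore Donsker, and weak convergence follows. \qed

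\subsection*{Proof of Proposition \ref{prop:cells}:}

(a) The map takes at most $(\ell+1)^{2\ell}$ values. Fix $z$ and $t$. Let $t'$ be the largest of $Y_1,\dots,Y_\ell$ that does not exceed $t$, and let $t'=0$ if there is none. For an independent $Y$, exchangeability gives $\PP(t'<Y\le t)\le1/(\ell+1)$. Since $G_z(t_0)\ge\delta$,
\[
\E|\mu^{(z)}(t',X)-\mu^{(z)}(t,X)|=\E\{S_z(t')-S_z(t)\}\le\frac1{\delta(\ell+1)} .
\]
The function $\lfloor\ell\hat\mu^{(z)}(t',x)\rfloor/\ell$, replaced by $1$ when $t'=0$, is constant on cells. Since $t'$ is independent of $\hat\mu^{(z)}$, its expected $L_1$ distance from $\mu^{(z)}(t,\cdot)$ tends to zero uniformly in $t$. The $L_1$ error of the cell means is at most twice that of any function that is constant on cells.

(b) Martingale convergence gives $\omega(t)\to0$ for each $t$, with $\omega$ as in Step 1 above. The bound $|\omega(t)-\omega(s)|\le2|S_z(t)-S_z(s)|$ makes the convergence uniform. \qed

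\subsection*{Proof of Theorem \ref{thm:finite}:}

Fix $w$ and omit it. Put $D=\sum_kD_k$ and $v_0=\E[\Delta\ind(Y\le t_0)\{f(Y)-f(\infty)\}^2]$. Lemma \ref{lem:mom} gives $\E D=0$, which is the first assertion. For the second we need a lower bound on $\Var K$ that holds without positivity.

\begin{lemma}\label{lem:floor}
For every $P\in\cP$, $\Var K\ge6^{-n}n^{-2}\delta(P)\,v_0$.
\end{lemma}

\begin{proof}
Classify subjects by arm and by status at $t_0$: observed event, censored, or survivor. One of the six classes has probability at least $1/6$. Consider the event that subjects $2,\dots,n$ all belong to it.

On this event, change subject 1 from a survivor in arm $z$ to an observed event at time $y\le t_0$ in the same arm. If the others are observed events in arm $z$, that arm's curve is the empirical survival function, and $K$ changes by $|f(y)-f(\infty)|/n$. In every other case subject 1 supplies the only event of arm $z$ in $[0,t_0]$. Then $K$ changes by $|f(y)-f(\infty)|$ divided by the number at risk at $y$, which is at most $n$.

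A variance is half the mean squared difference of two independent copies. Hence, on this event,
\[
\Var(K\mid O_2,\dots,O_n)\ge\frac1{n^2}\sum_z\PP(Z=z,Y>t_0)\,\E\big[\Delta\ind(Z=z,Y\le t_0)\{f(Y)-f(\infty)\}^2\big].
\]
The right side is at least $n^{-2}\delta(P)v_0$, and the event has probability at least $6^{-n}$.
\end{proof}

\paragraph{Case 1: $\delta(P)$ is small.} Let $\Xi=\max_j\Delta_j\ind(Y_j\le t_0)|f(Y_j)-f(\infty)|$. The value $\hat g_z(u;w)$ is a convex combination of $f(\infty)$ and the values of $f$ at observed event times. So $|\hat\beta_z|\le2\Xi/\gamma$ and $|D_k|\le8\Xi/\gamma$. Moreover $D_k=0$ unless its pilot fold is adequate.

Each fold has at least $n/10$ subjects. For any $j$, adequacy thus requires each arm of the pilot fold to have at least $\gamma n/10+1$ survivors other than $j$. That event is independent of $O_j$ and has probability at most $2^n\delta(P)^{\gamma n/10+1}$. Bound $\Xi^2$ by the sum over $j$ and use Lemmas \ref{lem:mom} and \ref{lem:floor}:
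\[
\E D^2\le320\gamma^{-2}n\,2^n\delta(P)^{\gamma n/10+1}v_0\le320\gamma^{-2}n^3\,12^n\,\delta(P)^{\gamma n/10}\Var K .
\]
There is a $\delta>0$, depending only on $\gamma$, such that the factor multiplying $\Var K$ is at most $n^{-2}$ for all $n\ge5$ whenever $\delta(P)<\delta$. For such laws,
\[
\Var\hat\tau\le(1+1/n)^2\Var K\le(1+3/r)\Var K .
\]

\paragraph{Case 2: $P\in\cP_\delta$, for this $\delta$.} All constants now depend only on $\gamma$. Since $\E D=0$ and $K=\tau+L+\Rem$,
\begin{align*}
\Var\hat\tau-\Var K&=\E D^2-2\E(LD)-2\E(D\Rem)\\
&\le\sum_k\E\big(\tfrac32D_k^2-2LD_k\big)+2\E\Rem^2 .
\end{align*}
Insert the formulas of Lemma \ref{lem:mom} and bound each variance by the corresponding second moment. For real numbers $b$ and $\hat b$,
\[
\tfrac32\hat b^2-2b\hat b=2(\hat b-b)^2-\tfrac12(\hat b-2b)^2\le2(\hat b-b)^2 .
\]
The left side is zero when $\hat b=0$, so a dropped cell contributes nothing. Hence
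\[
n^2\,\E_k\big(\tfrac32D_k^2-2LD_k\big)\le2mP_X\{\lambda_0\lambda_1(\hat q-q^A)^2\}+2\sum_z\int P_{zu}\{\lambda_z(\hat\beta_z-\beta_z^A)^2\}\,d\nu_z(u),
\]
where $\lambda_0\lambda_1$ is evaluated at $u=0$. By Lemma \ref{lem:coef}, the right side has mean $\lesssim nv/r$. Together with Lemma \ref{lem:km}(b), this gives
\[
\Var\hat\tau-\Var K\lesssim\frac v{nr}.
\]

It remains to show that $v/n\lesssim\Var K$. By Lemma \ref{lem:km}(b,c), $(\Var K)^{1/2}\ge\sqrt{v/n}-c\sqrt v/n$, which suffices for $n\ge n_0(\gamma)$. For $n<n_0(\gamma)$, use Lemma \ref{lem:floor} and
\[
v\le\sum_z\E[\{f(T)-f(\infty)\}^2\mid Z=z]\le v_0/\delta .
\]
This completes the proof. \qed

\subsection*{Proof of Theorem \ref{thm:sharp}:}

\paragraph{(i) implies (ii) and (iii).} We may assume $\varepsilon_n\le1$. For large $n$ take $r_n=\lceil(n/\varepsilon_n)^{1/2}\rceil$. Then $r_n\to\infty$, $r_n/n\to0$ and $r_n\varepsilon_n\to\infty$. Use the cells of Proposition \ref{prop:cells}(b). Let $\gamma_n\to0$ so slowly that $\kappa_{\gamma_n}\le r_n\varepsilon_n$ for all large $n$. For the finitely many remaining $n$, use $K$ itself. Theorem \ref{thm:finite} gives (M) and (V).

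Fix $P$ with $\delta(P)>0$. With probability tending to one, all pilot folds are adequate both for $\gamma_n$ and for $\gamma=\delta(P)/2$. The two estimators then coincide, and Theorem \ref{thm:eff} gives efficiency.

\medskip
For the converses take $\alpha=1/2$ and $C=3t_0$, and let $T=2t_0$ unless stated otherwise. In particular, controls have no events by $t_0$. Let $n_1=\sum_iZ_i$, and read $1/n_1$ as zero when $n_1=0$. By \eqref{eq:eif} and Lemma \ref{lem:km}(b), an efficient estimator satisfies
\begin{equation}\label{eq:diff}
K(w)-\tilde\tau(w)=n^{-1}\sum_i(Z_i-\tfrac12)\,q(X_i;w)+o_p(n^{-1/2}).
\end{equation}
Both arguments integrate by parts against a prior, as in the van Trees inequality \citep{gill1995}.

\paragraph{(ii) implies (i).} The idea is that (M) confines the estimated mass to the observed event times. Efficiency then forces these masses to be unequal, which raises the risk on short intervals.

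Let $X$ be uniform on $d$ points, labeled $1,\dots,d$. Split $(0,t_0]$ into equal intervals $H_1,\dots,H_d$. Under $P_a$, for $a\in[1/4,1/2]$, a treated subject has an event by $t_0$ with probability $a$, independently of $X$, and its time is then uniform on $H_X$. For $H=(s,t]$ put $\tilde m(H)=\tilde\tau(s)-\tilde\tau(t)$. This estimates $\PP(T\in H\mid Z=1)$. Below, $c$ denotes absolute constants.

First, $P_a$-almost surely, $\tilde m(H)=0$ if no event is observed in $H$. To see this, obtain $P'\in\cP$ from $P_a$ by moving the events in $H$ to time $2t_0$. Under $P'$ the Kaplan--Meier estimate for $H$ has no error, so (M) forces $\tilde m(H)=0$ almost surely. The restriction of $P_a$ to observations with no event in $H$ is dominated by $P'$, which proves the claim.

Let $N_x$ be the number of events in $H_x$, and put
\[
N=\sum_xN_x,\qquad\tilde m_x=\tilde m(H_x),\qquad\tilde a=\sum_x\tilde m_x,\qquad\hat a=N/n_1 .
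\]
Split $(0,t_0]$ into $b$ equal bins, with $b$ a multiple of $d$. Each bin has probability $a/b$. At most $N_x$ bins in $H_x$ have non-zero $\tilde m$. By Cauchy--Schwarz,
\[
\sum_{\text{bins }H}\{\tilde m(H)-a/b\}^2\ge\sum_x\frac{\tilde m_x^2}{N_x}-\frac{2a\tilde a}{b}.
\]
For Kaplan--Meier the corresponding sum converges boundedly to $N/n_1^2$ as $b\to\infty$, since the event times are distinct. Add (M) over the bins and over $(0,t_0]$ itself, and let $b\to\infty$:
\begin{equation}\label{eq:sum}
\E\sum_x\frac{\tilde m_x^2}{N_x}+\E(\tilde a-a)^2\le\E\frac N{n_1^2}+\E(\hat a-a)^2+\frac{c\,\varepsilon_n}n .
\end{equation}

Let $U=\tilde a-\hat a$, which vanishes when $N=0$, and let $\Gamma=\sum_x(\tilde m_x-\tilde aN_x/N)^2/N_x$. Then
\[
\sum_x\frac{\tilde m_x^2}{N_x}=\Gamma+\frac{\tilde a^2}N\ge\Gamma+\frac N{n_1^2}+\frac{2U}{n_1}.
\]
The likelihood is proportional to $a^N(1-a)^{n_1-N}$. So $h(a)=\E_a(U/n_1)$ is a polynomial, and $\E_a\{U(\hat a-a)\}=a(1-a)h'(a)$. Now \eqref{eq:sum} gives
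\[
\E_a\Gamma+\E_aU^2+2h(a)+2a(1-a)h'(a)\le c\,\varepsilon_n/n .
\]
Integrate against a fixed smooth density $\pi$ on $[1/4,1/2]$ that vanishes at the endpoints and has finite Fisher information. Put $\sigma^2=\int\E_aU^2\,\pi(a)\,da$. We have $|h(a)|\le c(\E_aU^2)^{1/2}/n$. By integration by parts and Cauchy--Schwarz, the two terms involving $h$ contribute at least $-c\sigma/n$. Since $\sigma^2-c\sigma/n\ge-c^2/(4n^2)$,
\begin{equation}\label{eq:gamma}
\int n^2\,\E_a\Gamma\;\pi(a)\,da\le c\,(n\varepsilon_n+1).
\end{equation}

For the interval $H_x$ we have $q(X)=2a\{\ind(X=x)-1/d\}$. By \eqref{eq:diff}, $\sqrt n(\tilde m_x-N_x/n_1)$ is asymptotically centered normal with variance $a^2(d-1)/d^2$. Summing \eqref{eq:diff} over $x$ gives $U=o_p(n^{-1/2})$. Also $N_x/n\to a/(2d)$ in probability. By Fatou's lemma,
\[
\liminf_n n^2\,\E_a\Gamma\ge2a(d-1)\ge(d-1)/2 .
\]
A second use of Fatou's lemma, in \eqref{eq:gamma}, gives $\liminf n\varepsilon_n\ge(d-1)/(2c)-1$. Since $d$ is arbitrary, $n\varepsilon_n\to\infty$.

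\paragraph{(iii) implies (i).} Here the idea is that adjustment gains nothing for one particular weight, and the estimator cannot know that weight exactly.

Let $X$ be binary with $\PP(X=1)=\rho=1/d$, where $d\ge8$. A treated subject with $X=1$ has an event at $t_0/3$ with probability $a\in[\rho,2\rho]$. A treated subject with $X=0$ has an event at $2t_0/3$ with probability $b\in[1/4,1/2]$. We show that $\liminf n\varepsilon_n\ge d/16$. For this we may pass to a subsequence along which $n\varepsilon_n$ converges to a finite limit.

Let $w_1$ and $w_2$ be the uniform distributions on $[t_0/3,2t_0/3)$ and $[2t_0/3,t_0]$. Consider the non-negative weight $w=(1/a-1/b)w_1+w_2/b$. Then $-K(w)$ is the mean $\bar\ell$, over treated subjects, of
\[
\ell_i=\ind(T_i=t_0/3)/a+\ind(T_i=2t_0/3)/b .
\]
Given $Z_i=1$, this variable has mean 1 and variance at most 4. So $n\Var K(w)\le8+o(1)$, uniformly in $(a,b)$.

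Define the statistics $U_1=(K-\tilde\tau)(w_1)$ and $U_2=(K-\tilde\tau)(w_2-w_1)$, and put $U=U_1/a+U_2/b$. Then $-\tilde\tau(w)=\bar\ell+U$. Applying (V) to $w_1$ and $w_2$ gives $\E U_j=o(1/n)$ and $\E U_j^2=O(1/n)$, uniformly in $(a,b)$. Applying it to $w$ gives
\begin{equation}\label{eq:V}
n^2\,\E U^2+2n^2\Cov(U,\bar\ell)\le8n\varepsilon_n+o(1).
\end{equation}
We integrate \eqref{eq:V} against a smooth product density $\pi(a,b)$ that is positive inside the parameter rectangle and zero on its boundary.

The covariance term disappears in the limit. Let $\partial=(1-a)\partial_a+(1-b)\partial_b$. Applied to the log-likelihood, $\partial$ gives $\sum_iZ_i(\ell_i-1)$. With $h_j=\E(U_j/n_1)$, it follows that
\[
\Cov(U,\bar\ell)=a^{-1}\partial h_1+b^{-1}\partial h_2,
\]
up to an exponentially small contribution from the event $n_1=0$. Now
\[
n^2h_j=2n\,\E U_j+\E\big\{\sqrt n\,U_j\cdot n^{3/2}(1/n_1-2/n)\big\}.
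\]
In the last expectation, the first factor is bounded in $L_2$ and the second in $L_4$, so their product is uniformly integrable. By \eqref{eq:diff} and the delta method, the factors are asymptotically linear, with influence functions proportional to $(Z-\frac12)(X-\rho)$ and to $Z-\frac12$. These are uncorrelated. Hence $n^2h_j\to0$ pointwise and boundedly in $(a,b)$. Integration by parts gives $n^2\int\Cov(U,\bar\ell)\,\pi\to0$.

For the first term of \eqref{eq:V}, regard $(a,b)$ as drawn from $\pi$. The two parameters remain independent given the data. Therefore
\[
n^2\int\E U^2\,\pi\ge\int\E\big\{nU_1^2\cdot n\Var(1/a\mid O_1,\dots,O_n)\big\}\,\pi .
\]
Fix an interior $(a,b)$. Since $q(X;w_1)=-2a(X-\rho)$, \eqref{eq:diff} shows that $nU_1^2$ converges in law to $a^2\rho(1-\rho)\chi^2_1$. The posterior of $a$ comes from a binomial sample of size $n\rho/2+o_p(n)$. By the Bernstein--von Mises theorem \citep[Theorem 10.1]{vdv1998} and the delta method, the posterior of $\sqrt n/a$, suitably centered, converges weakly in probability to a normal law with variance $2(1-a)/(\rho a^3)$. Variance is lower semicontinuous under weak convergence. Fatou's lemma now gives
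\[
\liminf_n n^2\int\E U^2\,\pi\ge\int\frac{2(1-a)(1-\rho)}a\,\pi\ge\frac1{2\rho}.
\]
With \eqref{eq:V}, this yields $\liminf n\varepsilon_n\ge d/16$. Since $d$ is arbitrary, $n\varepsilon_n\to\infty$. \qed

\paragraph{The matching upper bound for fixed $d$.} We verify the remark after Theorem \ref{thm:sharp}. In both families above, $\PP(X=x,\,Z=z,\,Y>t_0)\ge1/(4d)$ for every covariate value $x$ and each arm $z$. Take one cell per covariate value, $\gamma=1/8$ and $r=\lfloor n/(50d)\rfloor$. Then $e_n=0$. By the law of large numbers, with probability tending to one every $\lambda_z(u,x)$ equals 1. The proof of Theorem \ref{thm:eff} uses $J_nr/n\to0$ only to make the left side of \eqref{eq:off} vanish. So $\hat\tau$ is efficient on both families, while Theorem \ref{thm:finite} bounds its relative loss over all of $\cP$ by $O(d/n)$.

\end{document}
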